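# Stochastic safety radii for the large splits of a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for distance-based tree reconstruction usually compare the errors with the length of an edge, and ignore how many taxa the edge separates. We determine the effect of this number when the distances between $n$ taxa have independent normal errors of known variance $\sigma^2$. In every binary tree, an edge with $k$ taxa on its smaller side can be recovered exactly, with high probability, once its length exceeds a constant multiple of $\sigma\sqrt{(\log n)/k}$. This is optimal up to the constant for $k\le n/4$. A randomized polynomial-time method achieves this bound with an added term of order $\sigma\sqrt n/k$, whatever the shape of the tree and its other edge lengths, and with high probability it returns no false split. The added term is not needed if the shortest interior edge also meets the bound. Without that condition, the partite planted clique conjecture implies a gap between what is possible and what is possible in polynomial time. For each fixed $k\ge2$, we also show that the best limiting stochastic safety radius for the splits with at least $k$ taxa on each side is exactly $\sqrt{k-1}$, and that it is attained in polynomial time.

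## 1 Introduction

Evolutionary trees are often built from estimated distances between species, using methods such as Neighbor-Joining (NJ) [15]. When there are many species, some edges are usually too short to be resolved. The useful question is then which parts of the tree can still be recovered. The deep splits, which separate large groups of species, are often of most interest.

Gascuel and Steel [10] studied reconstruction when the distances have independent normal errors of variance $\sigma^2$. They showed that, in the worst case, recovering a whole tree on $n$ leaves requires interior edges of length of order $\sigma\sqrt{\log n}$. They also proposed developing a theory for individual edges, in which a sufficiently long edge is recovered even when others are very short.

We provide such a theory. The length required depends strongly on the number $k$ of leaves on the smaller side of the edge. With $\sigma$ known, we prove the following.

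- Length of order $\sigma\sqrt{(\log n)/k}$ suffices in every binary tree (Theorem 1). This order cannot be improved for $k\le n/4$ (Theorem 2).
- In randomized polynomial time, length of order
$$\sigma\min\Big\{\sqrt{\log n},\ \sqrt{(\log n)/k}+\sqrt n/k\Big\}$$
suffices in every binary tree (Theorem 1). This matches the previous bound when $k\ge n/\log n$. Under the partite planted clique conjecture, its exponent is optimal when $k$ is of order $n^\alpha$ with $0<\alpha<1$ (Proposition 5).
- If all interior edges have length at least $w_{\min}$, the same polynomial-time method finds every split with $k$ above a constant multiple of $\sigma^2(\log n)/w_{\min}^2$ (Theorem 1). For fixed $k$, a refinement of the method attains the exact optimal constant (Theorem 2).

Thus a split with a fixed fraction of the leaves on each side withstands errors of order $\sqrt n$ times larger than the whole tree can.

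The main difficulty is to locate a split when nothing is known about the rest of the tree. Averaging distances over a nearly correct group of leaves need not help, because one misplaced leaf behind a long edge can dominate the average. We show that a balanced semidefinite program recovers the split exactly from any large set in which its smaller side has a bare majority. We then find such sets by recursively dividing the leaves into overlapping parts.

### 1.1 Earlier work

Atteson [3] introduced the $l_\infty$ safety radius and its analogue for edges, and the edge radius of NJ was determined in [13]. With normal errors, these results require length of order $\sigma\sqrt{\log n}$, however large the split. For whole trees, Gascuel and Steel [10] placed the best limiting stochastic safety radius between $1/\sqrt2$ and $1$. Trees with five leaves were examined in [19].

Large clusters are known to be easier to find in related models. The scales $\sqrt{(\log n)/k}$ and $\sqrt n/k$ both occur for planted submatrices [8]. In block models with a single level, Zurek and Chen [20] recover large clusters regardless of the sizes of the others. For hierarchies, the guarantees in [4, 11] assume balance conditions and a gap at every level, and those for the spectral top-down method of [1] depend on global parameters of the tree. The first two bounds above involve only the edge in question. They allow any shape, any lengths elsewhere, and any departure from a molecular clock.

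Our hardness result adapts the reductions of [5, 7], and is included to show that the algorithm has the right exponent. Other borrowed ideas are credited where they are used.

## 2 Stochastic safety radius at resolution $k$

Let $T$ be a binary phylogenetic tree with leaf set $X$, where $|X|=n$. Let $w_e>0$ be its edge lengths, $w_{\min}$ the smallest interior edge length, and $d$ the associated metric. In the *random errors model* of [10], we observe
$$\delta_{xy}=d_{xy}+\epsilon_{xy},\qquad \sigma^2=\frac{c^2}{\log n},\tag{1}$$
where the $\epsilon_{xy}$ are independent $N(0,\sigma^2)$ variables, one for each pair of leaves. We regard $\delta$, $d$ and $\epsilon$ as symmetric matrices with zero diagonal.

A *split* $A|B$ is a partition of $X$ into two nonempty *sides*. Its *size* is $\min\{|A|,|B|\}$, and $k_e$ denotes the size of the split defined by an edge $e$. Two splits are *incompatible* if all four intersections of their sides are nonempty. Pairwise compatible splits form a tree, and a split that does not belong to a binary tree is incompatible with one that does [16].

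A *method* receives $\delta$ and $\sigma$, may use randomness, and returns a set of pairwise compatible splits. In running times we treat Gaussian sampling, eigenvalue computation and semidefinite programming as exact polynomial-time operations.

**Definition [Safety radius at resolution $k$].** A method *tolerates* $s=s_n$ at *resolution* $k=k_n$ if, uniformly over all instances with $c\le s\cdot w_{\min}$, the probability that it returns every split of $T$ of size at least $k$ tends to $1$ as $n\to\infty$. For fixed $k\ge2$, its *limiting stochastic safety radius (LSSR) at resolution $k$* is the supremum of the constants that it tolerates.

For $k=2$ this is the LSSR of [10].

### 2.1 Example: NJ and the central split

Let $T$ consist of two complete binary trees of equal size joined by an edge, and give every edge length $w=\sigma/\log^2n$. The first pair joined by NJ minimizes
$$\delta_{xy}-\frac1{n-2}\sum_z(\delta_{xz}+\delta_{yz}).$$
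With probability tending to $1$, this equals $\epsilon_{xy}+O(\sigma/\log n)$ for all pairs.

The gap between the two smallest of $N$ independent standard normal variables, multiplied by $\sqrt{2\log N}$, converges to an exponential distribution. So, with probability tending to $1$, NJ first joins the pair with the smallest error. That pair is uniformly distributed, and hence NJ loses the central split with probability at least $\frac12-o(1)$.

Thus NJ does not tolerate $\log^{5/2}n$ even at resolution $n/2$. Our method tolerates a constant multiple of $\sqrt n$ at that resolution.

### 2.2 Notation and Gaussian bounds

Put
$$\tau(k)=\sigma\sqrt{(\log n)/k}.$$
For a matrix $F$, we write $F(P,Q)$ for the average of $F_{xy}$ over $x\in P$ and $y\in Q$, and $F_{PQ}$ for the corresponding submatrix. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

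For a point $o$ of $T$, let $h_x$ be its distance to $x$, and let $S_{xy}\ge0$ be the length shared by the paths from $o$ to $x$ and to $y$. Then
$$d_{xy}=h_x+h_y-2S_{xy}\qquad(x,y\in X).\tag{2}$$
If $o$ is the midpoint of $e$, then
$$S_{xy}=0\ \text{ when $e$ separates $x$ from $y$},\qquad S_{xy}\ge w_e/2\ \text{ otherwise}.\tag{3}$$

We use three independent copies of the data, obtained by Gaussian cloning (cf. [6]). Generate independent error matrices $\xi^1,\xi^2,\xi^3$ with variance $3\sigma^2$, let $\bar\xi$ be their average, and set $\delta^i=\delta+\xi^i-\bar\xi$. The errors $\epsilon^i=\delta^i-d$ are jointly normal and uncorrelated. They are therefore independent, each with variance $3\sigma^2$.

The following bounds are proved in the Appendix.

**Lemma 1.** *There is an absolute constant $C_0$ such that, for each $i$, each of the following holds with probability at least $1-n^{-10}$.*

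*(a) For every nonempty $U\subseteq X$, we have $\|\epsilon^i_{UU}\|\le\lambda(|U|)$, where $\lambda(m)=C_0\sigma\sqrt{m(1+\log(n/m))}$.*

*(b) For a fixed $v\in\mathbb R^X$, we have $\max_x|(\epsilon^iv)_x|\le C_0\sigma\|v\|\sqrt{\log n}$.*

*(c) For fixed signs $z_x=\pm1$ and a fixed probability vector $p$ with entries at most $1/m$, every family of vectors $(u_x)$ satisfies*
$$\Big|\sum_{x,y}p_xp_yz_xz_y\epsilon^i_{xy}\|u_x-u_y\|^2\Big|\le C_0\tau(m)\sum_{x,y}p_xp_y\|u_x-u_y\|^2 .$$

## 3 Theoretical results

Let $e$ be an interior edge with split $A|B$, where $|A|=k_e$. A *seed* for $e$ is a set $P\subseteq X$ with $|P\cap A|>|P|/2$.

We first show that a large seed determines its split, and that false splits can be rejected. We then show how to find seeds. These steps give our main result (Theorem 1), from which we derive the optimal radius (Theorem 2).

### 3.1 From a seed to a split

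For a probability vector $p$ and a data matrix $\delta^i$, consider the problem
$$\text{minimize }\sum_{x,y}p_xp_y\delta^i_{xy}\langle v_x,v_y\rangle\quad\text{over unit vectors $v_x$ with }\sum_xp_xv_x=0.\tag{4}$$
This is a semidefinite program in the Gram matrix of the $v_x$. It is a weighted form of the bisection relaxation studied in [9]. Its constraint cancels the terms $h_x+h_y$ in (2), wherever $o$ is placed.

A nonempty set $P$ *generates* at most $n^2$ candidate splits, as follows. For all integers $a,k$ with $|P|/2<a\le|P|$ and $2\le k\le n/2$, choose $t\in[0,1)$ and $p$ so that
$$t\frac a{|P|}+(1-t)\frac kn=\frac12,\qquad p=t\frac{\mathbf 1_P}{|P|}+(1-t)\frac{\mathbf 1_X}n .$$
Solve (4) with data $\delta^2$ whenever it is feasible, breaking ties by a fixed rule. If the solution takes exactly two values, each at least twice, record the corresponding split.

**Proposition 1.** *Let $P$ be a fixed seed for $e$, and suppose that $w_e>2C_0\tau(|P|)$. Then $P$ generates the split of $e$ with probability at least $1-n^{-10}$.*

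*Proof.* Take $a=|P\cap A|$ and $k=|A|$. Then $p$ gives mass $\frac12$ to each side of $e$, and $0<p_x\le1/|P|$. Let $z=\mathbf 1_A-\mathbf 1_B$, which is a one-dimensional feasible solution of (4). Assume that Lemma 1(c) holds for $p$ and $z$.

For any feasible $(v_x)$, put $u_x=z_xv_x$ and $\Phi=\sum_{x,y}p_xp_y\|u_x-u_y\|^2$. We have
$$\langle v_x,v_y\rangle-z_xz_y=-\tfrac12z_xz_y\|u_x-u_y\|^2.$$
Place $o$ at the midpoint of $e$. By (2) and (3), the objective at $v$ minus the objective at $z$ is
$$\sum_{x,y}p_xp_y\big(S_{xy}-\tfrac12z_xz_y\epsilon^2_{xy}\big)\|u_x-u_y\|^2.\tag{5}$$

The constraint in (4) says that $u$ has the same $p$-weighted mean $\bar u$ on $A$ as on $B$. Hence $\Phi=2\sum_xp_x\|u_x-\bar u\|^2$, and the pairs lying on the same side of $e$ contribute exactly $\Phi/2$ to $\Phi$. So (5) is at least
$$\big(\tfrac14w_e-\tfrac12C_0\tau(|P|)\big)\Phi .$$
Every optimal solution therefore has $\Phi=0$, that is, $v_x=z_x\bar u$ for all $x$. $\square$

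### 3.2 Rejecting false splits

For a split $A|B$ of size $k\ge2$ and a symmetric matrix $F$, define
$$\mu_F(A)=\min_u\frac{\sum_{x,y\in A}\big[F(x,B)+F(y,B)-F_{xy}\big](u_x-u_y)^2}{\sum_{x,y\in A}(u_x-u_y)^2},$$
where $u$ ranges over the nonconstant real functions on $A$. This is an eigenvalue computation. Define $\mu_F(B)$ symmetrically, and put
$$I_F=\tfrac12\big(\mu_F(A)+\mu_F(B)\big)-F(A,B).$$
If the two minimizing functions are replaced by indicators, this becomes the least squares formula for an edge length [14]. We *accept* $A|B$ if $I_{\delta^3}>4C_0\tau(k)$, and reject it otherwise.

**Proposition 2.** *For a fixed split of size $k\ge2$, the following holds with probability at least $1-4n^{-10}$. The split is rejected if it does not belong to $T$, and it is accepted if it is the split of an edge with $w_e>8C_0\tau(k)$.*

*Proof.* Apply Lemma 1(b) and (c) to the uniform distributions on $A$ and on $B$. The errors then change each of $\mu(A)$ and $\mu(B)$ by at most $3C_0\tau(k)$, and the last term of $I$ by at most $C_0\tau(k)$. Thus $|I_{\delta^3}-I_d|\le4C_0\tau(k)$. It remains to show that $I_d\ge w_e$ for a true split, and that $I_d\le0$ for a false one.

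Suppose that $A|B$ is the split of $e$, with endpoints $a$ on the side of $A$ and $b$ on the side of $B$. The triangle inequality gives $\mu_d(A)\ge2d(a,B)$ and $\mu_d(B)\ge2d(b,A)$. Since $d(a,B)+d(b,A)=d(A,B)+w_e$, we obtain $I_d\ge w_e$.

Otherwise, some split $D_1|D_2$ of $T$ is incompatible with $A|B$. Place $o$ at the midpoint of its edge. Adding $h_x+h_y$ to every entry $F_{xy}$ leaves $I_F$ unchanged, so $I_d=I_F$ for $F=-2S$. Put
$$a_i=\frac{|A\cap D_i|}{|A|},\qquad b_i=\frac{|B\cap D_i|}{|B|},\qquad s_i=S(A\cap D_i,B\cap D_i)\ge0 .$$
Taking $u=\mathbf 1_{D_1}$ in both minima and using (3), we get
$$\mu_F(A)\le-2\sum_ib_is_i,\qquad \mu_F(B)\le-2\sum_ia_is_i,\qquad F(A,B)=-2\sum_ia_ib_is_i .$$
Hence $I_d\le-\sum_i(a_i+b_i-2a_ib_i)s_i\le0$. $\square$

### 3.3 Finding seeds

A *contrast* on a set $U$ is a vector supported on $U$ whose entries sum to zero. It is an *$s$-contrast* if it has $s$ entries equal to $1$, $s$ entries equal to $-1$, and no other nonzero entries.

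Suppose that two disjoint sets $U_1,U_2$ each contain at least $s$ leaves from each side of an edge $e$. Choose $s$-contrasts $a$ on $U_1$ and $b$ on $U_2$ with their positive entries in $A$ and their negative entries in $B$. By (2) and (3),
$$a^{\top}d\,b=-2a^{\top}Sb\le-2w_es^2.\tag{6}$$
We therefore look for large sets between which all such products are small.

Let $|U|=m\ge2$. A *separation* of $U$ is a partition into sets $U_0,U_1,U_2$ such that $|U_0|\le m/5000$, $|U_1|,|U_2|\ge m/2500$, and
$$|a^{\top}\delta^1b|\le C_1\lambda(m)\|a\|\|b\|\quad\text{for all contrasts $a$ on $U_1$ and $b$ on $U_2$}.\tag{7}$$
Here $C_1$ is an absolute constant fixed by the next proof. Condition (7) can be checked by computing one singular value.

**Proposition 3.** *Suppose that Lemma 1(a) holds for $\epsilon^1$. There is a randomized polynomial-time procedure that, given any $U$ with $|U|\ge2$, finds a separation with probability at least $1/20$.*

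*Proof.* Write $\lambda=\lambda(m)$. All sums are over $U$ unless stated otherwise.

*Step 1: embedding.* Choose an interior vertex $o$ of $T$ such that each of its three branches contains at most $m/2$ elements of $U$. The three counts satisfy the triangle inequalities. We can therefore assign one planar unit vector to each branch so that the resulting vectors $v_x^*$, for $x\in U$, sum to zero. Note that $v_x^*=v_y^*$ whenever $S_{xy}>0$.

Solve (4) on $U$ with uniform weights and data $\delta^1$, obtaining $(v_x)$. Let $G$ and $G^*$ be the Gram matrices of $v$ and $v^*$. Both are positive semidefinite with trace $m$. By (2) and optimality,
$$\sum_{x,y}S_{xy}\|v_x-v_y\|^2=\langle d,G-G^*\rangle\le\langle\epsilon^1,G^*-G\rangle\le2\lambda m .$$

*Step 2: projection.* We project onto a random line and discard a buffer, as in [2]. Let $g_x$ be the inner product of $v_x$ with one standard normal vector. Each $g_x$ is standard normal, and $\sum_xg_x=0$.

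The variable $m^{-1}\sum_x|g_x|$ has mean $\sqrt{2/\pi}$ and second moment at most $1$. By the Cauchy–Schwarz inequality, it is at least $0.4$ with probability at least $(\sqrt{2/\pi}-0.4)^2>0.15$. Two applications of Markov's inequality now show that, with probability at least $1/20$,
$$\sum_x|g_x|\ge0.4m,\qquad\sum_xg_x^2\le20m,\qquad\sum_{x,y}S_{xy}(g_x-g_y)^2\le40\lambda m.\tag{8}$$
Assume (8). The positive $g_x$ sum to at least $0.2m$. If $N$ of them exceed $0.1$, then $0.2m\le0.1m+\sqrt{20mN}$, so $N\ge m/2000$. Similarly, at least $m/2000$ values are below $-0.1$.

Divide $[-0.1,0.1]$ into $10^4$ equal intervals, and select one containing at most $m/10^4$ of the values. Let $V_1$ and $V_2$ be the sets of leaves whose values lie to its left and to its right. The interval has constant width, so (8) gives
$$\sum_{x\in V_1,\,y\in V_2}S_{xy}=O(\lambda m).\tag{9}$$

*Step 3: trimming.* This step uses the diagonal reweighting idea of [17]. Let $J_i$ be the orthogonal projection onto the contrasts on $V_i$. The observable matrix $M=J_1\delta^1_{V_1V_2}J_2$ satisfies
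$$M=E+J_1\epsilon^1_{V_1V_2}J_2,\qquad\text{where } E=-2J_1S_{V_1V_2}J_2 .$$
Centering the rows or the columns of a matrix at most doubles the sum of the absolute values of its entries. So $\sum|E_{xy}|=O(\lambda m)$ by (9).

By semidefinite programming, minimize $\sum_{x\in V_1\cup V_2}q_x$ over $q\ge0$, subject to
$$2a^{\top}Mb\le\sum_{x\in V_1}q_xa_x^2+\sum_{y\in V_2}q_yb_y^2\quad\text{for all }a,b.\tag{10}$$
One feasible choice takes $q_x$ to be $\lambda$ plus the sum of the absolute values in the row or column of $E$ indexed by $x$. Hence the minimum is $O(\lambda m)$.

Delete the $\lfloor m/10^4\rfloor$ leaves with the largest $q_x$. All remaining leaves have $q_x\le C_1\lambda$, for an absolute constant $C_1$. Let $U_i$ be what remains of $V_i$ for $i=1,2$, and let $U_0$ be the rest of $U$. The size conditions hold by construction. For unit contrasts $a$ on $U_1$ and $b$ on $U_2$ we have $a^{\top}\delta^1b=a^{\top}Mb$, so (10) gives (7). $\square$

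**Proposition 4.** *There is an absolute constant $C_2$ such that the following lists of $O(n^2)$ sets can be computed from $\delta^1$, with failure probability $O(1/n)$.*

*(a) In randomized polynomial time, a list containing a seed of size at least $k_e/5000$ for every interior edge with $w_e\ge C_2\sigma\sqrt n/k_e$.*

*(b) By exhaustive search, a list containing a seed of size at least $k_e/3$ for every interior edge with $w_e\ge C_2\tau(k_e)$.*

*Proof.* Assume that Lemma 1(a) holds for $\epsilon^1$.

(a) Start with $U=X$. If $|U|\ge2$, find a separation, add $U_1$ and $U_2$ to the list, and recurse on both $U\setminus U_1$ and $U\setminus U_2$. Allow $n$ trials for each separation, and stop if they all fail. Since $|U_0|^2\le2|U_1||U_2|$, we have
$$|U\setminus U_1|^2+|U\setminus U_2|^2\le|U|^2 .$$
The recursion therefore has at most $n^2$ terminal sets, and it needs fewer than $n^2$ separations. They are all found, except with probability at most $n^2(19/20)^n$.

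Fix an edge $e$ as in the statement, with smaller side $A$. We follow one path through the recursion, starting at $X$. At a set $U$, stop if $U_1$ or $U_2$ has a strict majority in $A$.

Otherwise, let $s$ be the smallest of the four numbers $|A\cap U_i|$ and $|B\cap U_i|$, for $i=1,2$. Since neither set has a strict majority in $A$, we have $s=|A\cap U_i|$ for some $i$. Move to $U\setminus U_i$. This loses $s$ elements of $A$. By (6), (7) and Lemma 1(a),
$$2w_es^2\le(C_1+1)\lambda(|U|)\cdot2s,\qquad\text{so}\qquad s\le(C_1+1)\lambda(|U|)/w_e .$$

After $j$ moves, $|U|\le\theta^jn$, where $\theta=1-1/2500$. The function $\lambda$ is increasing on $(0,n]$, and
$$\sum_{j\ge0}\lambda(\theta^jn)=C_0\sigma\sqrt n\sum_{j\ge0}\theta^{j/2}\sqrt{1+j\log(1/\theta)}=O(\sigma\sqrt n).$$
So, if $C_2$ is large, fewer than $k_e/2$ elements of $A$ are ever lost. Every set on the path thus has more than $k_e/2\ge1$ elements. The path cannot reach a singleton, so it stops at a seed, whose size is at least $|U|/2500\ge k_e/5000$.

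(b) Search for a binary tree $T'$ on $X$ with the following property: for every $s$, any two $s$-contrasts $a,b$ on opposite sides of an edge of $T'$ satisfy $|a^{\top}\delta^1b|\le2s\lambda(4s)$. The true tree qualifies, because $a^{\top}d\,b=0$ for such contrasts. List the sides of all edges of $T'$.

Given $e$, put $s=\lceil k_e/3\rceil$. Take an interior vertex of $T'$ whose branches each contain at most half of $A$. The edge leading to the branch that contains most of $A$ has at least $s$ elements of $A$ on each side. If both sides also contained at least $s$ elements of $B$, then (6) and Lemma 1(a) would give
$$w_e\le2\lambda(4s)/s=O(\tau(k_e)).$$
This is impossible for large $C_2$. Hence one of the two sides is a seed, and it has size at least $s$. $\square$

### 3.4 Recovering individual edges

**Theorem 1.** *There are an absolute constant $C\ge1$, a randomized polynomial-time method $M_1$ and a method $M_2$ with the following properties. Under the random errors model with known $\sigma$, for every binary tree $T$ and all positive edge lengths, with probability at least $1-C/n$:*

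*(i) both methods return only splits of $T$;*

*(ii) $M_1$ returns the split of every interior edge $e$ with*
$$w_e\ge C\sigma\min\Big\{\sqrt{\log n},\ \sqrt{\frac{\log n}{k_e}}+\frac{\sqrt n}{k_e}\Big\};$$

*(iii) $M_1$ also returns the split of every interior edge $e$ with $w_{\min}\ge C\tau(k_e)$;*

*(iv) $M_2$ returns the split of every interior edge $e$ with $w_e\ge C\tau(k_e)$.*

*Proof.* We may assume that $n\ge8$. Method $M_1$ starts with the list from Proposition 4(a), together with all singletons. It generates candidates from these sets as in Section 3.1, and tests them as in Section 3.2. It then applies two rules until no new split is accepted.

1. If $D$ is a side of an accepted split and $x\in D$, test the candidates generated by $D\setminus\{x\}$.
2. If $D'\subset D$ are sides of accepted splits, test the split with side $D\setminus D'$, provided that its size is at least $2$.

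It returns the accepted splits. If two of them are ever incompatible, it stops and returns nothing. At most $n-3$ splits of size at least $2$ can be pairwise compatible, so the running time is polynomial. Method $M_2$ is the same, but uses the list from Proposition 4(b).

The two rules reuse the data, so we specify in advance all the objects that they can reach. Let $\mathcal P$ consist of the initial sets and all nonempty sets $D\setminus\{x\}$ with $D$ a side of $T$. It has $O(n^2)$ members and is independent of $(\delta^2,\delta^3)$. Let $\mathcal C$ consist of the candidates generated by $\mathcal P$ and those given by Rule 2 for sides of $T$. It has $O(n^4)$ members and is independent of $\delta^3$.

By conditioning and a union bound, the following all hold with probability $1-O(1/n)$: the conclusion of Proposition 4, that of Proposition 1 for all edges and all sets in $\mathcal P$, and that of Proposition 2 for all splits in $\mathcal C$. On this event, induction shows that only members of $\mathcal C$ are tested and only true splits are accepted. This proves (i).

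On the same event, the split of $e$ is accepted whenever the method uses a seed $P$ for $e$ such that
$$w_e>8C_0\,\tau(\min\{|P|,k_e\}).\tag{11}$$
Any single leaf on the smaller side of $e$ is a seed. This gives the first alternative in (ii). Proposition 4 gives the second alternative, and also (iv).

For (iii), suppose that $w_{\min}\ge C\tau(k)$ with $2\le k\le n/2$, enlarging $C$ as needed. Root $T$ at a vertex whose three branches each have at most $n/2$ leaves. Each clade (the set of leaves below an edge) is then a smaller side. We show from the top down that the splits of all clades with at least $k$ leaves are accepted.

The two largest branches $D_1,D_2$ each have at least $n/4$ leaves. Their splits are accepted by (ii), since $\tau(n/4)+4\sigma/\sqrt n=O(\tau(k))$. The third branch is $(X\setminus D_1)\setminus D_2$. If it has at least $k$ leaves, its split is tested by Rule 2 and accepted.

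Now let $D$ be a clade with more than $k$ leaves whose split is accepted, and let $D'$ be its larger child. Then $|D'|\ge\max\{2,k/2\}$. For $x\in D\setminus D'$, the set $D\setminus\{x\}$ has at least $k$ elements and a strict majority in $D'$. So the split of $D'$ is accepted, by Rule 1 and (11). If the other child has at least $k$ leaves, its split is then tested by Rule 2 and accepted. This completes the induction. $\square$

### 3.5 The optimal radius

**Theorem 2.** *Consider the random errors model with known $\sigma$.*

*(a) Method $M_1$ tolerates $\sqrt k/C$ at every resolution $k=k_n$ with $2\le k\le n/2$. If $2\le k\le n/4$, no method tolerates $20\sqrt k$, even on trees whose edges all have the same length.*

*(b) For each fixed $k\ge2$, the largest possible LSSR at resolution $k$ is exactly $\sqrt{k-1}$. It is attained by a randomized polynomial-time method.*

In particular, the constant $C$ in Theorem 1(iv) cannot be replaced by an arbitrarily small one. The method in (b) returns a tree containing all the required splits, but this tree may also contain false ones.

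*Proof of (a).* The first assertion is Theorem 1(iii).

For the second, let $m$ be the power of $2$ in $[k,2k)$, so that $2m<n$. Let $T_0$ contain $\lfloor n/2m\rfloor$ disjoint complete rooted binary subtrees with $2m$ leaves each. Give every edge length $w=\tau(k)/20$, so that $c=20\sqrt k\,w$.

In each subtree, match the leaves of one half with their mirror images in the other half, and set one matched pair aside. Each remaining pair defines a tree $T_j$, obtained from $T_0$ by exchanging those two leaves. This gives $N=\lfloor n/2m\rfloor(m-1)\ge n/8$ trees.

Any two of these trees have incompatible splits of size $m$. Indeed, take a subtree in which they differ, and consider in each tree the half containing a given member of the pair set aside. These are different sets of equal size. Both contain that leaf, and both omit its mirror image. Hence the events $\mathcal E_j$ that a method returns all splits of $T_j$ of size $m$ are disjoint.

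Let $d^j$ be the vector of pairwise distances in $T_j$. For an exchanged pair $x,y$, each half of their subtree has $m2^{-i}$ other leaves whose distances to $x$ and $y$ differ by $2iw$, for $1\le i\le\log_2m$. Leaves outside the subtree are equidistant from $x$ and $y$. Thus
$$\|d^j-d^0\|^2\le4\sum_{i\ge1}m2^{-i}(2iw)^2=96mw^2\le0.48\,\sigma^2\log n .$$
The likelihood ratio $L_j$ of $T_j$ to $T_0$ therefore satisfies $\mathbb E_0L_j^2=\exp(\|d^j-d^0\|^2/\sigma^2)\le n^{0.48}$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_j\mathbb P_j(\mathcal E_j)=\frac1N\mathbb E_0\sum_jL_j\mathbf 1_{\mathcal E_j}\le\frac1N\Big(\sum_j\mathbb E_0L_j^2\Big)^{1/2}\le\sqrt8\,n^{-0.26}.$$
This tends to $0$. $\square$

*Proof of (b).* The upper bound is the argument of [10], with one leaf replaced by a clade. Take a tree containing $\lfloor n/(k+1)\rfloor$ disjoint rooted subtrees $((D_i,x_i),y_i)$, where $|D_i|=k-1$. Give the pendant edge of each $y_i$ length $2w$, and all other edges length $w$. Exchange $x_i$ with $y_i$ with probability $\frac12$, independently for each $i$.

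The sides $D_i\cup\{x_i\}$ and $D_i\cup\{y_i\}$ define incompatible splits of size $k$, so a successful method must identify every exchange. The $i$th exchange alters $2(k-1)$ distances by $\pm2w$, and different exchanges alter disjoint sets of distances. The exchanges are therefore independent given the data. If $c=sw$, the best test for one exchange has error probability
$$\beta_n=\mathbb P\big(N(0,1)>w\sqrt{2(k-1)}/\sigma\big)=n^{-(k-1)/s^2+o(1)}.$$
The average probability of success is at most $(1-\beta_n)^{\lfloor n/(k+1)\rfloor}$, which tends to $0$ if $s>\sqrt{k-1}$.

We now construct a method attaining this value. Put
$$\eta=(\log n)^{-1/2},\qquad w_0=(1+\eta)\tau(k-1),\qquad\rho=w_0\sqrt{(k-1)/2},\qquad K=\lceil C^2k\rceil .$$
If $c\le s\,w_{\min}$ for a constant $s<\sqrt{k-1}$, then $w_{\min}\ge w_0\ge C\tau(K)$ for all large $n$. Run $M_1$ and keep the splits of size at least $K$. By Theorem 1, with probability tending to $1$ these are exactly the splits of $T$ of size at least $K$.

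Call a maximal set of leaves not separated by any of these splits a *block*. The edges with $k_e\ge K$ form a subtree of $T$, which is nonempty for large $n$. Each vertex of this subtree has at most two branches outside it, and each such branch has fewer than $K$ leaves. So every block is a side of $T$ with fewer than $2K$ leaves, and every remaining split has its smaller side within a block. If a computed block has $2K$ or more leaves, the method stops.

For a side $D$ of $T$ with $|D|<2K$, define a vector indexed by its unordered pairs:
$$Y_{xy}=\tfrac12\big(\delta(x,X\setminus D)+\delta(y,X\setminus D)-\delta_{xy}\big).$$
Its mean $H_{xy}$ is a constant plus the depth of the last common ancestor of $x$ and $y$ in the rooted subtree on $D$. We claim that, with probability tending to $1$,
$$\|Y-H\|<\rho=(1+\eta)\sigma\sqrt{(\log n)/2}\quad\text{for all such }D.\tag{12}$$

There are $O(n)$ such sides. For each, the sum of $\epsilon_{xy}^2/\sigma^2$ over its pairs is a chi-squared variable with fewer than $2K^2$ degrees of freedom. It exceeds $2(1+\eta/2)^2\log n$ with probability
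$$O_k\big((\log n)^{K^2}n^{-1}e^{-\sqrt{\log n}}\big)=o(1/n).$$
With probability tending to $1$, the errors in the averages over $X\setminus D$ add only $O_k(\sigma\sqrt{(\log n)/n})$ to $\|Y-H\|$, uniformly in $D$. This proves (12).

Consider a rooted binary tree on a block, with real depths assigned to its interior vertices. Call it *plausible* if the depth increases by at least $w_0$ from each interior vertex to each interior child, and its vector $H'$ of last common ancestor depths satisfies $\|Y-H'\|<\rho$. The method adds the splits of all clades with at least $k$ leaves in all plausible trees, counting the block itself as a clade. This requires a bounded number of convex quadratic programs for each block. The true subtree is plausible by (12), so every required split is returned.

It remains to check compatibility. Suppose that plausible trees on one block, with vectors $H'$ and $H''$, have clades $A'$ and $A''$ with at least $k$ leaves that intersect and are not nested. Put $\Delta=H'-H''$. For $x\in A'\cap A''$, $y\in A'\setminus A''$ and $z\in A''\setminus A'$, we have
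$$H'_{xy}-H'_{xz}\ge w_0\qquad\text{and}\qquad H''_{xz}-H''_{xy}\ge w_0.$$
So $\Delta_{xy}-\Delta_{xz}\ge2w_0$, and hence $\Delta_{xy}^2+\Delta_{xz}^2\ge2w_0^2$.

Let $a=|A'\cap A''|$. We can form $b=\max\{1,k-a\}$ disjoint pairs $(y,z)$. Summing over these pairs and over $x$ uses no entry of $\Delta$ twice, and gives
$$\|\Delta\|^2\ge2ab\,w_0^2\ge2(k-1)w_0^2=(2\rho)^2 .$$
This is impossible, since $H'$ and $H''$ are both at distance less than $\rho$ from $Y$. Clades in different blocks are disjoint, and each block lies on one side of every split kept from $M_1$. So all the returned splits are compatible. $\square$

### 3.6 A limit for polynomial-time methods

In the *partite planted clique* problem, the $N$ vertices of a graph are divided into $\ell$ known parts of equal size. The graph is either drawn from $G(N,\frac12)$, or is drawn in the same way and then has a clique planted on one uniformly chosen vertex from each part. Brennan and Bresler [5] conjecture that, if $\limsup\log\ell/\log N<\frac12$, the two error probabilities of any randomized polynomial-time test sum to at least $1-o(1)$ (see also [7, Conjecture 4]).

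**Proposition 5.** *Assume this conjecture, and fix $0<\alpha<1$ and $\beta>\max\{0,\alpha-\frac12\}$. No randomized polynomial-time method has the following property for all large $n$: for every binary tree and every edge $e$ with $n^\alpha\le k_e\le3n^\alpha$ and $w_e\ge\sigma n^{-\beta}$, it returns the split of $e$ with probability at least $\frac12$.*

*Proof.* We adapt the rotation technique of [5, 7]. Choose $0<\gamma<\min\{\alpha,\frac12\}$ with $\alpha-\gamma<\beta$. Take an instance with $\ell=\lceil r^{\gamma/(1-\gamma)}\rceil$ parts of size $r$, and put $n=4\ell r$, so that $\ell=\Theta(n^\gamma)$. We first describe the planted case.

Add $3r$ vertices to each part, with all new edges present independently with probability $\frac12$. For each part, draw $Z=1+\mathrm{Bin}(4r-1,\frac12)$. Put a $1$ on the diagonal of the adjacency matrix at the $r$ old vertices and at $Z-r$ new ones, and then shuffle the part. The exceptional event $Z<r$ is exponentially unlikely. Up to total variation distance $o(1)$, we obtain a symmetric matrix of independent fair bits, except for a block of ones on $\Gamma\times\Gamma$, where $\Gamma$ is the clique.

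For $\mu=1/\log n$, there is a randomized polynomial-time map that sends the bit $1$ to $N(\mu,1)$ and a fair bit to $N(0,1)$, each up to total variation distance $O(n^{-3})$ ([6, 12]; see [7, Lemma 6]). Applying it to each entry gives $Y=\mu\mathbf 1_\Gamma\mathbf 1_\Gamma^{\top}+W$, where $W$ is symmetric with independent standard normal entries on and above the diagonal.

Put $\theta=2n^{\alpha-1}$ and $t=4r\theta=\Theta(n^{\alpha-\gamma})$. Generate a block diagonal matrix $R$ with one $4r\times4r$ block for each part. The entries in the blocks are independent, each distributed as $\mathrm{Bernoulli}(\theta)-\theta$. Then $R\mathbf 1_\Gamma=\mathbf 1_A-\theta\mathbf 1$ for a set $A$ whose size is $\mathrm{Bin}(n,\theta)$. With probability tending to $1$:

- $n^\alpha\le|A|\le3n^\alpha$;
- the columns of each block are distinct, since two coincide with probability at most $e^{-t}$;
- $\|R\|^2\le t\log^2n$, by the matrix Bernstein bound $\mathbb P(\|R\|\ge u)\le2n\exp(-u^2/(2t+2u/3))$ [18].

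Form $Y'=RYR^{\top}/(t\log^2n)$. This linear map does not increase Frobenius norms, and $\operatorname{Var}\langle F,W\rangle\le2\|F\|_{\rm F}^2$ for symmetric $F$. So the errors in the entries of $Y'$ above the diagonal have a known covariance matrix that is at most the identity. Add independent normal errors to make it the identity, and set $\delta_{xy}=2-Y'_{xy}$ for $x\ne y$. With $\nu=\mu/(t\log^2n)$, the mean of $\delta_{xy}$ is
$$2-\nu(\mathbf 1_A(x)-\theta)(\mathbf 1_A(y)-\theta).$$

This is the metric of a tree whose pendant edges have length $1+o(1)$ and whose only interior edge has side $A$ and length $\nu/2$. For large $n$ we have $\nu/2\ge n^{-\beta}$. Resolving it into a binary tree with new edges of length $n^{-3}$ changes the distribution of $\delta$ by $o(1)$ in total variation.

A method with the stated property, run with $\sigma=1$, therefore returns the split with side $A$ with probability at least $\frac12-o(1)$. The intersection of $A$ with each part identifies a column of $R$, so $A$ determines $\Gamma$. Try this decoding on every returned side, and check whether the result is a clique. In the unplanted case, there is no clique of size $\ell$ with probability tending to $1$. The resulting test has total error at most $\frac12+o(1)$, contrary to the conjecture. $\square$

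## 4 Discussion

Under the random errors model, the worst-case difficulty of recovering an edge is governed by $w_e\sqrt{k_e}$. As the errors grow beyond the safety radius of the whole tree, the larger splits remain recoverable. The example in Section 2.1 shows that NJ can miss almost all of this advantage, because its earliest decisions rest on single distances and are never revised.

The results also separate two settings. When all interior edges are bounded below, polynomial time costs only a constant factor at every resolution up to $n/4$, and nothing in the limit at a fixed resolution. When very short edges are allowed, as in a rapid radiation, Proposition 5 gives a conditional gap of a power of $n$.

Our constants are large, and we have not tested the methods by simulation. The guarantees extend to normal errors with any known covariance matrix $\Sigma\preceq\sigma^2I$, since independent errors with covariance $\sigma^2I-\Sigma$ can be added. Distances estimated from sequences have strongly correlated errors, and we make no claim that they enjoy the same gain. It would be interesting to know how much of it survives for such data, and to find the exact constant in Theorem 2 when $k$ grows with $n$.

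## 5 Appendix: Proof of Lemma 1

Write $\epsilon$ for $\epsilon^i$.

(a) The unit sphere in $\mathbb R^m$ has a $\frac14$-net with at most $9^m$ points, and $\|\epsilon_{UU}\|$ is at most twice the maximum of $|v^{\top}\epsilon_{UU}v|$ over this net. Each such quadratic form is normal with mean $0$ and variance at most $6\sigma^2$. Put $L=m(1+\log(n/m))$, so that $L\ge\max\{m,\log n\}$ and $\binom nm\le e^L$. The probability that some set of size $m$ violates (a) is at most
$$2e^L9^m\exp(-C_0^2L/48).$$
For large $C_0$ this is at most $n^{-11}$. Now sum over $m$.

(b) Each coordinate of $\epsilon v$ is normal with mean $0$ and variance at most $3\sigma^2\|v\|^2$. Apply the normal tail bound and a union bound.

(c) Translate the vectors so that $\sum_xp_xu_x=0$. The sum on the right is then $2\sum_xp_x\|u_x\|^2$. Put $v_y=p_yz_y$ and $Z_{xy}=\sqrt{p_xp_y}\,z_xz_y\epsilon_{xy}$. The sum on the left equals
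$$2\sum_xp_xz_x(\epsilon v)_x\|u_x\|^2-2\sum_{x,y}Z_{xy}\langle\sqrt{p_x}\,u_x,\sqrt{p_y}\,u_y\rangle .$$
It therefore suffices to show that $\max_x|(\epsilon v)_x|+\|Z\|=O(\tau(m))$ with the required probability.

The first term is bounded as in (b), since $\|v\|^2\le1/m$. For the second, a symmetric $n\times n$ matrix with centered, jointly normal entries satisfies
$$\mathbb P(\|Z\|\ge u)\le2n\exp\big(-u^2/(2\|\mathbb EZ^2\|)\big)$$
[18]. Here $\mathbb EZ^2$ is diagonal with entries at most $3\sigma^2/m$, and the claim follows. $\square$

## References

1. Aizenbud, Y., Jaffe, A., Wang, M., Hu, A., Amsel, N., Nadler, B., Chang, J.T., Kluger, Y.: Spectral top-down recovery of latent tree models. arXiv:2102.13276 (2021)
2. Arora, S., Rao, S., Vazirani, U.: Expander flows, geometric embeddings and graph partitioning. J. ACM 56(2) (2009)
3. Atteson, K.: The performance of neighbor-joining methods of phylogenetic reconstruction. Algorithmica 25: 251–278 (1999)
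4. Balakrishnan, S., Xu, M., Krishnamurthy, A., Singh, A.: Noise thresholds for spectral clustering. Advances in Neural Information Processing Systems 24 (2011)
5. Brennan, M., Bresler, G.: Reducibility and statistical-computational gaps from secret leakage. Proc. COLT, PMLR 125: 648–847 (2020)
6. Brennan, M., Bresler, G., Huleihel, W.: Reducibility and computational lower bounds for problems with planted sparse structure. Proc. COLT, PMLR 75 (2018)
7. Bresler, G., Jiang, T.: Detection-recovery and detection-refutation gaps via reductions from planted clique. Proc. COLT, PMLR 195: 5850–5889 (2023)
8. Chen, Y., Xu, J.: Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. J. Mach. Learn. Res. 17 (2016)
9. Feige, U., Kilian, J.: Heuristics for semirandom graph problems. J. Comput. Syst. Sci. 63: 639–671 (2001)
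10. Gascuel, O., Steel, M.: A 'stochastic safety radius' for distance-based tree reconstruction. arXiv:1411.4106 (2014)
11. Ghoshdastidar, D., Perrot, M., von Luxburg, U.: Foundations of comparison-based hierarchical clustering. arXiv:1811.00928 (2018)
12. Ma, Z., Wu, Y.: Computational barriers in minimax submatrix detection. Ann. Statist. 43: 1089–1116 (2015)
13. Mihaescu, R., Levy, D., Pachter, L.: Why neighbor-joining works. Algorithmica 54: 1–24 (2009)
14. Rzhetsky, A., Nei, M.: Theoretical foundation of the minimum-evolution method of phylogenetic inference. Mol. Biol. Evol. 10: 1073–1095 (1993)
15. Saitou, N., Nei, M.: The neighbor-joining method: a new method for reconstructing phylogenetic trees. Mol. Biol. Evol. 4: 406–425 (1987)
16. Semple, C., Steel, M.: Phylogenetics. Oxford University Press (2003)
17. Tropp, J.A.: Column subset selection, matrix factorization, and eigenvalue optimization. Proc. SODA: 978–986 (2009)
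18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12: 389–434 (2012)
19. Xi, J., Xie, J., Yoshida, R., Forcey, S.: Stochastic safety radius on Neighbor-Joining method and Balanced Minimal Evolution on small trees. arXiv:1507.08734 (2015)
20. Zurek, M., Chen, Y.: Gap-free clustering: sensitivity and robustness of SDP. arXiv:2308.15642 (2023)
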